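# On the Limit of Quick Shift over Flat Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The known consistency guarantees for Quick Shift exclude densities with flat regions. We determine what the algorithm returns on such regions, in every dimension. Its modes and clusters converge in law to a random partition built from Poissonian nearest-neighbor coloring. The limit depends on neither the kernel nor the bandwidth, and its boundaries can be fractal. We then characterize the shapes that the algorithm can recover. Finally, we show that replacing $m$ of the $n$ samples asymptotically preserves the clustering if $m\ll n/\log n$, and produces an independent one if $m\gg n/\log n$.

## 1 Introduction

Quick Shift [15] joins each sample to the nearest sample with a larger kernel density estimate (KDE), provided one lies within distance $\tau$. The resulting trees are the clusters, and their roots are the estimated modes. Density peaks clustering [14] builds the same graph and lets the user choose which edges to cut.

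Jiang [9] proved that Quick Shift recovers the modes of a density and does not cross wide, deep valleys. His assumptions exclude flat regions, where the density gives a hill-climbing procedure no direction to follow. Yet flat regions are common. They occur in uniform distributions on rings or crescents, in uniform background clutter, and in the null model of data without clusters. Quick Shift is known to break such regions into pieces [8, 10]. To our knowledge, no description of the pieces has been given.

We show that they have a universal random limit. Let points fall one at a time, uniformly on a flat region. Link each point to the nearest earlier point, or to higher ground if that is closer, and cut the links longer than $\tau$. The closures of the resulting trees partition the region. We prove that the roots of Quick Shift converge to the roots of this forest, and that its clusters converge to the cells in Hausdorff distance. The result covers any finite number of density levels, and it concerns the unmodified algorithm, with one sample used for both the KDE and the graph.

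The main difficulty lies in the assignments. The highest noise peaks of the KDE are located essentially at random, which explains the roots. A typical sample, however, starts far below these peaks, and an ascending path could in principle travel a long way along a level surface. We prove that no path does so. Up to a factor $n^{o(1)}$, the diameter of every path is bounded by the larger of its longest edge and the bandwidth.

We then give two applications. For a uniform density on separated shapes, Quick Shift recovers the shapes only under a separation condition so strong that the density estimate plays no role. The same holds for density peaks clustering, even with the best choice of cluster centers. We also find how much of the data must be replaced for the clustering to change. The threshold is a fraction $1/\log n$.

## 2 Assumptions and Supporting Results

> **Algorithm 1 (Quick Shift).**
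> Input: samples $X_1,\dots,X_n$, bandwidth $h$, segmentation parameter $\tau$.
> 1. Order the samples by $\hat f(x)=n^{-1}\sum_i K_h(x-X_i)$, where $K_h=h^{-d}K(\cdot/h)$. Break ties arbitrarily.
> 2. Draw an edge from each sample to its nearest higher sample, if that is within distance $\tau$.
> 3. Return the directed forest $G$.

### 2.1 Setup

The samples are i.i.d. from a bounded density $f$ on $\mathbb R^d$, and $\tau\in(0,\infty)$ is fixed. We write $B(x,r)$ for a closed ball and $d_H$ for the Hausdorff distance, and we set $d(x,\emptyset)=\infty$.

**Assumption 1 (Plateaus).** There are levels $0<\lambda_1<\dots<\lambda_J$ and compact sets $A_1\supsetneq\dots\supsetneq A_J\supsetneq A_{J+1}=\emptyset$ such that $f=\lambda_j$ on $D_j:=A_j\setminus A_{j+1}$. Let $\Omega:=A_1+B(0,2\tau)$. For some $c_0,\beta>0$,
$$f(x)\le\lambda_1-c_0\,d(x,A_1)^\beta\qquad\text{for }x\in\Omega\setminus A_1,$$
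and $f$ takes no value in $(0,c_0)$ on some neighborhood of $A_1$.

**Assumption 2 (Regular Edges).** Each point of $A_1$ has a neighborhood $U$ and a nonempty open convex cone $\Gamma$ such that $f(x)\le f(y)$ whenever $x,y\in U$ and $y-x\in\Gamma$.

**Remark 1.** Examples include uniform densities on finitely many disjoint compact Lipschitz domains, and mixtures of uniform densities on smooth domains whose boundaries cross transversally. Continuous densities with a flat top are also covered, such as $f\propto(1-d(x,A))_+$ for a compact Lipschitz domain $A$. Outside $\Omega$, only boundedness is required.

**Assumption 3 (Kernel and Bandwidth).** The kernel $K(u)=k(|u|)$ is a probability density in the Schwartz class, with $k$ non-increasing. For some $a>0$, we have $n^{-1/d+a}\le h\le n^{-a}$.

This allows the Gaussian kernel and every power-law bandwidth with $h\to0$ and $nh^d\to\infty$. Assumptions 1–3 are in force throughout.

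### 2.2 The Limit Partition

**Definition 1 (Rain).** For each $j$, let $\xi^j_1,\xi^j_2,\dots$ be i.i.d. uniform on $D_j$, independently across $j$. These are the *drops* of level $j$. Link $\xi^j_i$ to the nearest point of
$$A_{j+1}\cup\{\xi^j_1,\dots,\xi^j_{i-1}\},$$
and cut the link if it is longer than $\tau$. A drop with a cut link or with no link is a *root*. The set of roots is $\mathcal M$.

The nearest point is almost surely unique, since a distance function is differentiable almost everywhere. Roots of the same level are $\tau$-separated, so $\mathcal M$ is finite.

**Definition 2 (Cells).** Label the drops by roots, working from level $J$ down to level $1$. Write $V^j_z$ for the closure of the set of drops of level at least $j$ with label $z$.

- A root is its own label.
- A drop with an uncut link to an earlier drop takes the label of that drop.
- A drop with an uncut link to $y\in A_{j+1}$ takes the label $z$ for which $y\in V_z^{j+1}$.

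The *cell* of $z$ is $V_z:=V^1_z$. The *frontier* is $\mathcal F:=\bigcup_{z\ne z'}V_z\cap V_{z'}$.

**Lemma 1.** *Almost surely, the labels are well defined, the cells cover $A_1$, and $\mathcal F$ has volume zero. Moreover, each drop has a neighborhood that meets only its own cell.*

All proofs not given in the main text are in the appendix.

## 3 Mode Estimation

Let $\widehat{\mathcal M}$ be the set of roots of $G$ in $A_1$. If $f$ vanishes outside $A_1$, these are all the roots.

**Theorem 1 (Limit of the Modes).** *For each $n$, the sample can be coupled with the rain so that the following hold as $n\to\infty$.*

1. *With probability tending to one, there is a bijection $z\mapsto\hat z$ from $\mathcal M$ to $\widehat{\mathcal M}$, and $\max_z|\hat z-z|\to0$ in probability.*
2. *List in decreasing order the lengths of the edges of $G$ that start in $A_1$. This list converges in probability, term by term, to the corresponding list for the uncut links.*

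*Furthermore,*
$$\mathbb E|\widehat{\mathcal M}|\ \longrightarrow\ \sum_{j=1}^J\int_{\{x\in D_j:\ d(x,A_{j+1})>\tau\}}\frac{dx}{\operatorname{Vol}(B(x,\tau)\cap D_j)}. \tag{1}$$

**Remark 2.** For $J=1$, the set $\mathcal M$ is Matérn's second hard-core process [12] at infinite intensity. Density peaks clustering treats a long edge as evidence of a cluster center. Part 2 shows that long edges persist under a uniform density, however large the sample, and it gives their joint limit law.

## 4 Assignment of Points to Modes

We set aside a vanishing strip along the outer boundary. Let
$$A^\circ:=\{x\in A_1: d(x,\partial A_1)\ge\sqrt h\}.$$
The next result says that Quick Shift can cross a plateau only by making a long jump.

**Theorem 2 (Paths Travel by Jumps).** *Fix $\eta>0$. With probability tending to one, every directed path of $G$ that starts in $A^\circ$ has diameter at most $n^\eta\max\{h,r\}$, where $r$ is the length of its longest edge.*

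For $\hat z\in\widehat{\mathcal M}$, let $\widehat V(\hat z)$ consist of $\hat z$ and the samples of $A^\circ$ in its tree. We now state the main result.

**Theorem 3 (Limit of the Clusters).** *Under the coupling of Theorem 1, with probability tending to one every sample in $A^\circ$ is assigned to a root in $\widehat{\mathcal M}$. In addition,*
$$\max_{z\in\mathcal M}d_H\big(\widehat V(\hat z),V_z\big)\to0,\qquad \frac1n\sum_{z\in\mathcal M}\#\{i: X_i\in V_z\setminus\widehat V(\hat z)\}\to0$$
*in probability.*

Thus neither the kernel nor the bandwidth affects the limiting law of the clustering. Although the KDE is smooth, the limiting boundaries need not be.

**Corollary 1 (Fractal Boundaries).** *Let $f$ be uniform on $[0,1]^d$, with $d\ge2$. Almost surely on the event $|\xi^1_1-\xi^1_2|>\tau$, the frontier $\mathcal F$ has Hausdorff dimension greater than $d-1$.*

*Proof.* Color the first drop red and the second blue, and give each later drop the color of the nearest earlier one. Theorem 1.1 of [3] states that the closures of the two color classes almost surely intersect in a set of Hausdorff dimension strictly between $d-1$ and $d$. On the stated event, drops with the same label have the same color. There are finitely many labels, so this intersection lies in $\mathcal F$. ∎

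## 5 Cluster Recovery

Density peaks clustering was proposed as a way to find clusters of any shape [14]. The simplest test is a uniform density on separated shapes. For $\tau>\operatorname{diam}A_1$, the graph $G$ is then a single tree, and choosing cluster centers amounts to cutting some of its edges.

**Theorem 4 (Recoverable Shapes).** *Let $f$ be uniform on $A_1$, with connected components $E_1,\dots,E_s$. Call the partition of the sample by these components the true partition.*

1. *Quick Shift returns the true partition with probability tending to one if and only if*
$$\max_i\operatorname{diam}E_i\le\tau\le\min_{i\ne l}d(E_i,E_l).$$
2. *Let $\tau>\operatorname{diam}A_1$. The probability that some choice of cuts in $G$ gives the true partition tends to one if and only if $|x-x'|\le|x-y|$ whenever $x,x'$ lie in one component and $y$ in another.*

**Remark 3.** When these conditions hold, any ordering of the samples would succeed in place of the KDE. Concentric rings and long parallel bars violate both conditions.

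## 6 Resampling

Encode the output as the finite set $\widehat{\mathcal Q}=\{(\hat z,\widehat V(\hat z)):\hat z\in\widehat{\mathcal M}\}$, and the limit as $\mathcal Q=\{(z,V_z):z\in\mathcal M\}$. We compare such sets by the Hausdorff distance induced by $|z-z'|+d_H(V,V')$. Let $\widehat{\mathcal Q}'$ be the output after $X_1,\dots,X_m$ are replaced by fresh samples from $f$, where $m=m(n)\le n$.

**Theorem 5 (Resampling Threshold).**

1. *If $m\log n/n\to0$, then $(\widehat{\mathcal Q},\widehat{\mathcal Q}')$ converges in law to $(\mathcal Q,\mathcal Q)$.*
2. *If $m\log n/n\to\infty$, then it converges in law to $(\mathcal Q,\mathcal Q')$, where $\mathcal Q'$ is an independent copy of $\mathcal Q$.*

Two data sets that share all but a vanishing fraction of their points can therefore receive asymptotically independent clusterings.

## 7 Related Works

**Quick Shift.** Jiang [9] gave consistency guarantees for densities without flat regions. Quickshift++ [10] avoids over-segmentation by first estimating cluster cores, following [11]. Verdinelli and Wasserman [16] analyzed the edge lengths for Morse densities and noted that the non-Morse case would need new tools. Theorem 1 treats that case for plateaus. Arias-Castro and Qiao [2] and Zhang and Chen [19] relate other hill-climbing procedures to the gradient flow of a Morse density. That flow is stationary on a plateau.

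**Flat Regions.** The closest work is by Garreau [8]. He studies a simplified Quick Shift on a flat patch of a pixel grid, with the density estimate replaced by an i.i.d. array, and computes the mean number of local maxima. Formula (1) is a continuum counterpart of his formula. Our results concern i.i.d. samples and the actual KDE, and they describe the whole partition.

**Poissonian Coloring.** The coloring model was studied by Preater [13], Aldous [1], and Basdevant, Blanc, Curien and Singh [3]. Preater proved that its frontier has volume zero, and the dimension bounds are from [3]. Lemma 1 adapts the monochromatic-ball argument of these papers to several levels. What is new here is that the model is the limit of a statistical algorithm.

**Random Fields.** The study of KDE extremes goes back to Bickel and Rosenblatt [4]. Our anti-concentration lemma uses a small change of measure, in the spirit of Chatterjee [7], together with Yomdin's quantitative Sard theorem [17, 18]. Theorem 5 is a form of chaos for the maximizers of a random field, a phenomenon treated in [6].

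## 8 Conclusion

On plateaus, Quick Shift converges to a random partition determined by the geometry of the plateaus and by $\tau$. This limit quantifies over-segmentation, identifies the recoverable shapes, and leads to a sharp resampling threshold. We have not treated non-smooth kernels, pixel grids, or paths that leave a plateau by climbing a continuous slope.

## Appendix

Constants $c,C>0$ may depend on $f,K,d,a,\tau$, and $n$ is large. We write *w.h.p.* for probability tending to one. We write *w.o.p.* when the failure probability is smaller than every power of $1/n$, uniformly in the parameters involved.

By compactness, there are $r_0\in(0,\tau/2)$ and $\kappa\in(0,1/4)$ with the following property. For each $x$ with $d(x,A_1)\le r_0$, there is a unit vector $v=v(x)$ such that, on $B(x,r_0)$, the density is non-decreasing in every direction $w\in B(v,2\kappa)$ and takes no value in $(0,c_0)$. In particular each $A_j$ has a Lipschitz boundary. For $x\in A_j$ and $r\le1$,
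$$\operatorname{Vol}(A_j\cap B(x,r))\ge cr^d,\qquad \operatorname{Vol}(\partial A_j+B(0,r))\le Cr. \tag{2}$$

### Limit Partition Proofs

Fix $j$, and let $\Pi$ be a unit-rate Poisson process on $A_j\times(0,\infty)$. Take the drops to be its points in $D_j$, in order of time. The other points lie in $A_{j+1}$, so the link of a drop is no longer than its distance to any earlier point of $\Pi$. The *line* of a drop follows links, cut or not, until it reaches $A_{j+1}$ or a drop with no link.

**Lemma 2.** *Almost surely, the links of a line that start at drops of index at least $i$ have total length tending to zero as $i\to\infty$, uniformly over lines.*

*Proof.* For $t$ a power of two, put $\rho_t=t^{-1/d}\log^2t$ and $\nu_t=\lceil\log^{2d+1}t\rceil$. Let $H_t$ be the event that both of the following hold.

- Every point of $A_j$ is within $\rho_t$ of a point of $\Pi$ with time in $(t/2,t]$.
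- There is no sequence of $\nu_t$ points of $\Pi$ with decreasing times in $(t,2t]$ and consecutive distances at most $\rho_t$.

A net argument using (2) and a first moment bound give
$$\mathbb P(H_t^c)\le Ct\,e^{-c\log^{2d}t}+Ct\,(C\log^{2d}t)^{\nu_t}/\nu_t!. \tag{3}$$
On $H_t$, the links of a line that start at times in $(t,2t]$ have total length at most $\nu_t\rho_t$. Both this quantity and (3) are summable over powers of two. The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Lemma 1.* We show by downward induction on $j$ that each fixed $x\in A_j$ almost surely lies in exactly one $V_z^j$. The hypothesis for $j+1$ makes the labels of level $j$ well defined, because the links of level $j$ are independent of the higher drops. The sets $V_z^j$ cover $A_j$, because they are finitely many and the drops are dense. It remains to prove uniqueness.

Take $r$ small, and measure space in units of $r$ and time in units of $r^{-d}$. Localize $H_t$ by requiring its first condition on $A_j\cap B(x,2)$ and its second in $B(x,3)$. The bound (3) holds uniformly in $r$. Choose a power of two $M\ge2$ with $\sum_{t\ge M}\mathbb P(H_t^c)\le1/2$ and $\sum_{t\ge M}\nu_t\rho_t<1$. Let $S_r$ be the event that

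1. $B(x,7)\times(0,1]$ contains exactly one point of $\Pi$, at a location $x_0\in B(x,1)$;
2. $(B(x,7)\setminus B(x,3))\times(1,M]$ contains no point of $\Pi$;
3. $H_t$ holds for all $t\ge M$.

These conditions concern disjoint parts of space-time, so $\mathbb P(S_r)\ge c$.

On $S_r$, a line starting in $B(x,1)$ stays in $B(x,2)$ until it reaches $A_{j+1}$ or a drop of time at most $M$. Any drop in $B(x,3)$ of time at most $M$, other than $x_0$, has a link of length at most $4$. That link ends in $A_{j+1}\cap B(x,7)$ or at an earlier drop in $B(x,3)$. Hence every line from $B(x,1)$ reaches $x_0$ or $A_{j+1}\cap B(x,7)$ through links of length at most $4$. If $x\in A_{j+1}$ and $x_0$ is a drop, then $x_0$ is itself linked to $A_{j+1}\cap B(x,2)$.

Return to the original units. The event that $S_{2^{-i}}$ occurs infinitely often has probability at least $c$. It depends only on $\Pi$ over arbitrarily small balls around $x$, so it has probability one by Kolmogorov's zero–one law. We may therefore use arbitrarily small $r$, and then none of the above links is cut.

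If $x\notin A_{j+1}$, all drops near $x$ share the label of $x_0$. If $x\in A_{j+1}$, then by induction some neighborhood of $x$ meets only one $V_z^{j+1}$, and all drops of level $j$ near $x$ receive that label. This completes the induction. Fubini's theorem gives $\operatorname{Vol}(\mathcal F)=0$.

For the last claim, use the Mecke formula to add a drop at a fixed space-time point $(x,t)$. Repeat the argument with $x_0=x$, replacing condition 1 by the requirement that $\Pi$ has no point in that cylinder. ∎

### KDE Bounds

**An auxiliary scale.** Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For an integer $L$, let $K^\flat(u)=k^\flat(|u|)$ be $K(u)\chi(|u|/L)$, normalized to integrate to one. The *field* of a finite set $P$ is $n^{-1}\sum_{y\in P}K^\flat_h(\cdot-y)$. We choose $L=n^{o(1)}$ so that the following hold.

- **(L1)** $L\ge\log^{10}n$ and $\|K-K^\flat\|_{C^2}\le n^{-50}$.
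- **(L2)** $|\nabla K^\flat|\le LK^\flat+n^{-50}$.
- **(L3)** If $\varphi$ is the field of at most $2n$ points, $Q$ is a cube of side $Lh$, and $\theta\ge1/n$, then $\varphi(\{x\in Q:h|\nabla\varphi(x)|\le\theta\})$ is covered by $L^{d+1}$ intervals of length $\theta$.

By a diagonal argument, it suffices to check these for $L=\lceil n^\eta\rceil$, with $\eta>0$ fixed and $n$ large. Rapid decay gives (L1). The Landau–Kolmogorov inequality on $[t,\infty)$ gives $|k'(t)|\le C_mk(t)^{1-1/m}$ for every $m$, which implies (L2).

For (L3) we use Yomdin's theorem [17; 18, Chapter 1]. It states that, for a polynomial of degree at most $m$ on a ball of radius $r$, the values at points where the gradient has norm at most $t$ are covered by $C(d,m)$ intervals of length $tr$. Cover $Q$ by $CL^dn^{\eta/2}$ balls of radius $hn^{-\eta/(2d)}$. We have $\|D^m\varphi\|_\infty\le C_mnh^{-m}$. Hence, on each ball, a Taylor polynomial of degree depending only on $d$ and $\eta$ approximates $\varphi$ and $h\nabla\varphi$ within $n^{-2}$. Applying the theorem on each ball gives (L3).

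**Concentration.** Put
$$\sigma=(nh^d)^{-1/2},\quad b=Lh,\quad \ell=Ln^{-1/d},\quad \zeta=\sigma n^{-a/5},\quad W=\sigma L^{2d+1},\quad g=K_h^\flat*f.$$
Note that $\sigma\le n^{-ad/2}$ and $n^{-1/d}/h\le n^{-a}$, while every fixed power of $L$ is $n^{o(1)}$. Let $\|\varphi\|_*=\sup_\Omega(|\varphi|+h|\nabla\varphi|+h^2|\nabla^2\varphi|)$.

Let $s\le1$, and let $\varphi$ be the field of a Poisson process of intensity at most $snf$, or of at most $sn$ i.i.d. samples. Bernstein's inequality on a net of polynomial size gives, w.o.p.,
$$\|\varphi-\mathbb E\varphi\|_*\le\sqrt L\,(\sigma\sqrt s+\sigma^2). \tag{4}$$

Adding or deleting samples turns the data into a Poisson process $\mathcal P$ of intensity $nf$, and w.o.p. at most $L\sqrt n$ points change. Let $F$ be the field of $\mathcal P$. The mean field of the changed points has norm at most $CLn^{-1/2}=CL\sigma h^{d/2}$. Thus (4) and (L1) give, w.o.p.,
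$$\|\hat f-F\|_*\le\zeta,\qquad \|F-g\|_*\le L\sigma,\qquad\|\hat f-g\|_*\le L\sigma. \tag{5}$$
The restrictions of $F$ to sets more than $2b$ apart are independent.

**Lemma 3 (The Mean Field).** *Let $d(x,A_1)\le r_0$ and $v=v(x)$.*

1. *$\partial_wg(x)\ge\kappa|\nabla g(x)|$ for all $w\in B(v,\kappa)$.*
2. *$h^2|\nabla^2g(x)|\le CLh|\nabla g(x)|+n^{-10}$.*
3. *Suppose that $f$ omits a fixed interval $(t,t')\subset(0,\infty)$ on $B(x,r_0)$, and let $E=\{f\ge t'\}$. If $d(x,\partial E)\le h/L$, then $h|\nabla g(x)|\ge cL^{1-d}$. If $t<g(x)<t'$, then*
$$h|\nabla g(x)|\ge cL^{1-2d}\min\{g(x)-t,\ t'-g(x)\}-n^{-10}.$$

*Proof.* For $w\in B(v,2\kappa)$, the distribution $\partial_wf$ is a nonnegative measure near $x$. This gives part 1, and also $|\nabla f|\le C\partial_vf$ as measures. Since $f$ is bounded, $\partial_vf(B(x,b))\le C$. Part 2 now follows from (L2) and $\nabla^2g=\nabla K_h^\flat*\nabla f$.

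For part 3, the function $f-(t'-t)1_E$ is a non-decreasing function of $f$, so $\partial_vf\ge c\,\partial_v1_E$. The boundary of $E$ is locally a Lipschitz graph in direction $v$. Hence $\partial_v1_E$ gives mass at least $c(h/L)^{d-1}$ to a ball of radius $h/L$ centered on it. Put $r=d(x,\partial E)/h$, and center the ball at a nearest boundary point. By (L2) and Gronwall's inequality, $k^\flat(r+1/L)\ge k^\flat(r)/3-n^{-50}$. Therefore
$$h\,\partial_vg(x)\ge cL^{1-d}k^\flat(r)-n^{-10},$$
which is also trivially true for $r\ge L$. This proves the first assertion.

For the second, let $\mu(dy)=K_h^\flat(x-y)dy$. Then $g(x)-t\le\|f\|_\infty\mu(E)$ and $t'-g(x)\le t'\mu(E^c)$. One of $E,E^c$ misses the open ball of radius $rh$ around $x$, and so has $\mu$-mass at most $CL^dk^\flat(r)$. Combine this with the last display. ∎

Let $\mathcal X=\{x:f(x)>0,\ d(x,A_1)\le r_0/2\}$.

**Lemma 4 (Local Ascent).** *W.h.p. the following hold.*

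1. *Every $x\in\mathcal X$ has a sample $y\in B(x,\ell)$ with $\hat f(y)\ge\hat f(x)-\zeta$. If $h|\nabla\hat f(x)|\ge\zeta$, it has one with $\hat f(y)>\hat f(x)$.*
2. *Let $x$ be a sample with $d(x,A_1)\le r_0/4$ and $h|\nabla\hat f(x)|\ge2\zeta$. The next $L$ edges from $x$ exist, have total length at most $L^2n^{-1/d}$, and raise $\hat f$ by at least $\frac12L^{-2d}n^{-1/d}|\nabla\hat f(x)|$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1]. In a fixed VC class, w.h.p. every set of probability at least $C\log n/n$ contains a sample, and every set of probability at most $1/n$ contains at most $C\log n$ samples. We apply this to balls and to intersections of a ball with a slab.

Let $R(x)=\max\{h|\nabla\hat f(x)|,\zeta\}$. By (5) and Lemma 3, $h^2|\nabla^2\hat f|\le CL^2n^{a/5}R$. Gronwall's inequality then shows that, for $|y-x|\le L^2n^{-1/d}$, we have $R(y)=(1+o(1))R(x)$ and
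$$|\hat f(y)-\hat f(x)-\nabla\hat f(x)\cdot(y-x)|\le n^{-1/d-a/2}R(x)/h. \tag{6}$$

For part 1, the ball $x+\frac\ell2B(v,\kappa)$ lies in $\{f\ge c_0\}$, so it contains a sample $y$. There are three cases.

- If $h|\nabla\hat f(x)|<\zeta$, then (6) gives $\hat f(y)\ge\hat f(x)-\zeta$.
- If $f$ vanishes somewhere in $B(x,\ell)$, apply Lemma 3 with $(t,t')=(0,c_0)$. It gives $h|\nabla g(x)|\ge cL^{1-d}\gg L\sigma$. Thus $\partial_w\hat f(x)\ge\frac\kappa2|\nabla\hat f(x)|$ for $w\in B(v,\kappa)$, and $y$ is higher by (6).
- Otherwise $f\ge c_0$ on $B(x,\ell)$. Let $e$ be the direction of $\nabla\hat f(x)$. The ball $B(x+\ell e/2,\ell/4)$ contains a sample, which is higher by (6).

For part 2, repeated use of part 1 gives $L$ edges of length at most $\ell$. The set
$$\{y\in B(x,L^2n^{-1/d}):|(y-x)\cdot e|\le L^{-2d}n^{-1/d}\}$$
has probability at most $1/n$, so it contains fewer than $L$ samples. Some vertex of the path therefore lies outside the slab. By (6), it lies on the uphill side and has the stated gain. ∎

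**Lemma 5 (Anti-concentration).** *Let $I\subset[\lambda_1/2,\infty)$ be an interval of length $\delta\ge\zeta$.*

1. *For every nonempty $S\subset\Omega$, $\ \mathbb P(\sup_SF\in I)\le L^{d+2}\delta/\sigma$.*
2. *For every cube $Q\subset\Omega$ of side $b$,*
$$\mathbb P\big(\exists x\in Q:F(x)\in I,\ h|\nabla F(x)|\le\delta\big)\le L^{2d+3}\delta/\sigma.$$

*Proof.* Let $Q$ be a cube of side $b$, with concentric dilates $3Q$ and $5Q$, and let $s\le s_*:=\sigma L^{-d-1}$. Add to $\mathcal P$ an independent Poisson process of intensity $snf1_{3Q}$, and call the new field $F_{Q,s}$.

The likelihood ratio of the new process to the old one is $(1+s)^Ne^{-s\mu}\le e^{s(N-\mu)}$. Here $N$ is the number of points in $3Q$, and $\mu=n\int_{3Q}f\le CL^d\sigma^{-2}$. Under the new law, $N-\mu\le s\mu+L^{(d+1)/2}/\sigma$ w.o.p., and then the ratio is at most $2$. Hence
$$\mathbb P(F_{Q,s}\in\cdot)\le2\,\mathbb P(F\in\cdot)+n^{-10}. \tag{7}$$

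The increment $F_{Q,s}-F$ vanishes outside $5Q$. Its mean is at most $sg$ everywhere and equals $sg$ on $Q$. By (4) and (5), w.o.p. we have $F_{Q,s}\le(1+s)F+\zeta$ on $\Omega$. Likewise, $F_{Q,s}-(1+s)F$ and $h$ times its gradient are bounded by $\zeta$ on $Q\cap\Omega$.

Put $s_i=10i\delta/\lambda_1$ for $1\le i\le\nu:=\lfloor\lambda_1s_*/(10\delta)\rfloor$. If $\nu=0$, both claims are trivial. The intervals $I_i=(1+s_i)I+[-\zeta,\zeta]$ are separated by at least $\delta$, and they lie strictly above $I$.

For part 1, let $x^*$ be the lexicographically first maximizer of $F$ on $\bar S$. Suppose that $x^*\in Q$, that $\sup_SF\in I$, and that the above bounds hold. Then $\sup_SF_{Q,s_i}\in I_i$. The supremum has increased, so every new maximizer lies in $5Q$. By (7),
$$\mathbb P\big(x^*\in Q,\ \sup\nolimits_SF\in I\big)\le2\,\mathbb P\big(x^*\in5Q,\ \sup\nolimits_SF\in I_i\big)+O(n^{-10}).$$
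Sum over the $O(n)$ grid cubes $Q$ meeting $\Omega$, and average over $i$. The cubes $5Q$ have bounded overlap and the $I_i$ are disjoint. The result is at most $C/\nu+O(n^{-9})$, which proves part 1.

For part 2, a point $x$ as in the statement satisfies $F_{Q,s_i}(x)\in I_i$ and $h|\nabla F_{Q,s_i}(x)|\le3\delta$. By (L3), w.o.p. the set $F(Q\cap\{h|\nabla F|\le3\delta\})$ meets at most $CL^{d+1}$ of the $I_i$. Applying (7) and averaging over $i$ gives the bound $CL^{d+1}/\nu+O(n^{-10})$. ∎

### Mode Estimation Proofs

Set
$$\gamma=9d+10,\qquad T=L^{d(\gamma+2)},\qquad\rho=LT^{-1/d}=L^{-\gamma-1},\qquad\omega=T^{-5}.$$
Tile $\mathbb R^d$ by cubes of side $\omega$. A *$j$-block* is a tile whose concentric triple lies in $D_j$. Its *core* consists of its points at distance at least $b$ from its boundary, and its *score* is the maximum of $F$ on the core. All scores are independent, and those of the $j$-blocks are identically distributed. For a given $j$, rank them as $Y_1\ge Y_2\ge\cdots$, breaking ties at random. Finally, let
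$$Z_j=\{x:d(x,A_1)\le3\tau/2,\ d(x,A_{j+1})>b\}.$$

**Lemma 6 (Highest Peaks).** *W.h.p., for each $j$ there is $u_j\in[\lambda_j-W,\lambda_j+W]$ with the following properties. Every sample in $Z_j$ with $\hat f>u_j$ lies in one of the $T$ best $j$-blocks. Each of these blocks contains such a sample. Their highest samples are ordered as their scores are.*

*Proof.* Let $Y^0$ be the maximum of $F$ over a cube of side $b$ whose $b$-neighborhood lies in $D_j$. Put $q=T^2b^d$, and choose $u$ with
$$\mathbb P(Y^0>u)\le q\le\mathbb P(Y^0\ge u). \tag{8}$$
By (5), $|u-\lambda_j|\le L\sigma$.

We first show that w.h.p. $F\le u$ on $Z_j$ outside the cores of the $j$-blocks. At points of $Z_j$ farther than $\omega$ from $A_j$, Assumption 1 gives $g\le\lambda_j-c\omega^\beta$, so $F<u$ by (5). The remaining points lie within $C\omega$ of $\partial A_j\cup\partial A_{j+1}$, or within $b$ of the face of a tile. By (2), they are covered by $C\omega b^{-d}$ cubes $Q$ of side $b$. Since $f\le\lambda_j$ within distance $b$ of $Z_j$, each $\sup_{Q\cap Z_j}F$ is stochastically dominated by $Y^0$. The failure probability is thus at most $C\omega T^2+o(1)\to0$.

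Each core contains $c(\omega/b)^d$ cubes that carry independent copies of $Y^0$. Its score is therefore at least $u$ with probability at least $cT^2\omega^d$. There are at least $c\omega^{-d}$ blocks, so $Y_{T+1}\ge u$ w.h.p.

By independence and Lemma 5, the probability that some two scores differ by at most $4\zeta$ is at most $C\omega^{-2d}L^{d+2}\zeta/\sigma+o(1)\to0$.

Take $u_j=Y_{T+1}+\zeta$. By (5), $\hat f\le u_j$ on $Z_j$ outside the $T$ best cores. By (5) and Lemma 4, for $i\le T$ the highest sample in the $i$th block has value in $[Y_i-2\zeta,Y_i+\zeta]$. The claims follow. ∎

**The coupling.** The $T$ best $j$-blocks form a uniform ordered sample without replacement, independently across $j$. By (2), their law is within $C(T\omega+T^2\omega^d)\to0$ in total variation of the law of the tiles containing $\xi^j_1,\dots,\xi^j_T$. We can therefore construct the data for every $n$ on a space carrying one fixed rain, so that w.h.p. the $i$th best $j$-block contains $\xi_i^j$ for all $j$ and all $i\le T$.

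We drop the superscript $j$ when it is clear. W.h.p. the rain also has the following properties.

- **(R1)** Every point of $A_j$ is within $\rho$ of $A_{j+1}\cup\{\xi_1,\dots,\xi_T\}$.
- **(R2)** For each $i\le T$, the numbers $0$, $d(\xi_i,A_{j+1})$ and $|\xi_i-\xi_l|$ ($l\le T$, $l\ne i$) differ pairwise by more than $10\sqrt d\,\omega$.
- **(R3)** Every root has index at most $T$, and no link has length within $10\sqrt d\,\omega$ of $\tau$.

Indeed, by (2), property (R1) fails with probability at most $CTe^{-cL^d}$, and (R2) with probability at most $CT^3\omega$. For (R3), only finitely many links are longer than $\tau/2$, and almost surely none has length exactly $\tau$.

For a given $j$, let *peak $i$* be the set of samples in the $i$th best block with $\hat f>u_j$, and call its highest sample the *summit*. The *shore* is the set of samples within $b$ of $A_{j+1}$ with $\hat f>u_j$. By Lemma 6, every sample within $3\tau/2$ of $A_1$ with $\hat f>u_j$ belongs to a peak or to the shore.

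**Lemma 7 (Moves).** *W.h.p. the following hold for each $j$.*

1. *A sample within $\rho/2$ of $A_j$ with $\hat f\le u_j$ has an edge of length at most $2\rho$.*
2. *A shore sample with $\hat f<\lambda_{j+1}-W$ has an edge of length at most $Cb$, ending in the shore.*
3. *A sample of a peak, other than the summit, has an edge ending in the same peak.*
4. *Summit $i$ is a root if and only if $\xi_i$ is. Otherwise the length of its edge is within $C\omega$ of the length of the link of $\xi_i$. The edge ends in peak $l$ if $\xi_i$ is linked to $\xi_l$, and in the shore if $\xi_i$ is linked to $A_{j+1}$.*

*Proof.* By the cone condition, every point of $A_{j+1}$ is within $Cb$ of a ball of radius $2b$ contained in $A_{j+1}$. On the concentric ball of radius $b$ we have $g\ge\lambda_{j+1}$. Hence every point of $A_{j+1}$ is within $Cb$ of a sample with $\hat f\ge\lambda_{j+1}-W$.

This fact, (R1) and Lemma 6 give part 1. It also gives part 2, since peaks are at distance at least $\omega\gg b$ from $A_{j+1}$. In part 3 the edge has length at most $\sqrt d\,\omega$, so by (R2) it cannot reach another peak or the shore.

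For part 4, the samples within $\tau$ of summit $i$ and above it lie in peaks $1,\dots,i-1$ or in the shore. Each peak $l<i$ contains a higher sample, and all its samples are at distance $|\xi_i-\xi_l|\pm2\sqrt d\,\omega$ from the summit. The nearest higher shore sample is at distance $d(\xi_i,A_{j+1})\pm2\sqrt d\,\omega$. By (R2) and (R3), these errors change none of the comparisons. ∎

*Proof of Theorem 1.* Let $x\in A_1$ be a sample, and take the largest $j$ with $d(x,A_j)\le b$. Then $x\in Z_j$, so either $\hat f(x)\le u_j$ or $x$ lies in a peak. By Lemma 7, $x$ has an edge of length at most $2\rho$ unless it is a summit.

For a root $z=\xi_i^j$, let $\hat z$ be the corresponding summit. Parts 1 and 2 follow from Lemma 7, since by (R1) the links from drops of index above $T$ have length at most $\rho$.

The roots of $G$ are $\tau$-separated, so $|\widehat{\mathcal M}|$ is bounded and its mean converges to $\mathbb E|\mathcal M|$. A drop of $\Pi$ at $(x,t)$ is a root with probability $1\{d(x,A_{j+1})>\tau\}\exp(-t\operatorname{Vol}(B(x,\tau)\cap D_j))$. Integrating over $(x,t)$ gives (1). ∎

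### Assignment Proofs

Call a sample *high* if it is within $3\tau/2$ of $A_1$ and has $\hat f\ge\lambda_1-W$. On the event (5), every sample in $A^\circ$ is high. By Assumption 1, a high sample with $\hat f\ge\lambda_j-W$ lies within
$$b+(2W/c_0)^{1/\beta}\le n^{-c} \tag{9}$$
of $A_j$. In particular, the successor of a high sample is high.

**Lemma 8.** *W.h.p., for all $r\ge b$, every path of high samples whose edges have length at most $r$ has diameter at most $L^\gamma r$.*

*Proof.* Put $\theta=\sigma L^{-5d-4}$ and $\delta=\theta L^{-2d-2}$. Both are much larger than $\zeta$. Divide each window $[\lambda_j-W,\lambda_j+W]$ into $2L^{9d+7}$ *slices* of length $\delta$. Let $R_i=bL^i$. Edges have length at most $\tau$, so only $O(\log n)$ of these scales are needed.

*Step 1: bad cubes are sparse.* Fix a slice $I$, and consider only grid cubes that meet $\mathcal X$.

- At scale $0$, the cubes have side $b$. A cube is *bad* if it contains a point with $F\in I+[-\theta,\theta]$ and $h|\nabla F|\le3\theta$.
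- At scale $i\ge1$, the cubes have side $R_{i-1}/(2\sqrt d)$. A cube $Q$ is *bad* if $\sup_{Q\cap\mathcal X}F\in I+[-2\zeta,2\zeta]$.

By Lemma 5, each cube is bad with probability at most $L^{-3d}$. A ball of radius $2LR_i$ meets at most $CL^{2d}$ cubes of scale $i$. These split into a bounded number of classes, within each of which the events of being bad are independent. The ball therefore meets more than $\sqrt L$ bad cubes with probability at most $C(CL^{-d})^{\sqrt L/C}$.

Take a union bound over slices, scales and a net of centers. W.h.p., for every slice and every $i$, each ball of radius $LR_i$ meets at most $\sqrt L$ bad cubes of scale $i$.

*Step 2: paths within one slice.* We show by induction on $i$ that a path of high samples with values in $I$, and with edges of length at most $R_i$, stays within $LR_i$ of its start $x_0$.

Let $i=0$, and suppose that the path leaves $B(x_0,Lb)$. This ball contains $\lfloor L/4\rfloor$ disjoint concentric shells of width $4b$. Each bad cube meets a bounded number of them, so some shell meets no bad cube. The path crosses that shell, and so has a subpath inside it of length at least $2b$. By (5), $h|\nabla\hat f|\ge\theta$ at every vertex of this subpath.

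Split the subpath into runs of $L$ edges. Its total gain is at most $\delta$, so by Lemma 4 it has at most $2L^{2d}n^{1/d}h\delta/\theta$ complete runs. Its length is thus at most $2h+L^2n^{-1/d}<2b$, a contradiction.

Now let $i\ge1$. Suppose that an edge longer than $R_{i-1}$ starts at $x$, and let $Q$ be the cube of scale $i$ containing $x$. No sample within $R_{i-1}$ of $x$ is higher than $x$. Part 1 of Lemma 4 and (5) then give
$$\hat f(x)-\zeta\le\sup_{Q\cap\mathcal X}F\le\hat f(x)+2\zeta.$$
So $Q$ is bad, and the path never returns to it.

Up to its first exit from $B(x_0,LR_i)$, the path therefore has at most $\sqrt L$ such edges. Before, between and after them, it moves at most $LR_{i-1}=R_i$ each time, by induction. Its displacement is at most $(2\sqrt L+1)R_i<LR_i$, so there is no exit.

*Step 3: windows.* Choose the smallest $R_i\ge r$, so that $R_i<Lr$. A path visits the slices in increasing order. By Step 2, it moves at most $CL^{9d+9}r$ within one window.

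*Step 4: between windows.* Suppose that $\lambda_j+W<\hat f(x)<\lambda_{j+1}-W$, and let $s(x)$ be the distance from $\hat f(x)$ to $\{\lambda_j,\lambda_{j+1}\}$. Lemma 3 and (5) give $h|\nabla\hat f(x)|\ge L^{-2d}s(x)$.

Split this range of values into $O(\log n)$ intervals, on each of which $s$ is monotone and varies by at most a factor of two. By Lemma 4, at most $1+2L^{4d}hn^{1/d}$ consecutive runs of $L$ edges start in any one interval. The part of the path between two windows therefore has length at most $L^{4d+3}h$.

High samples have values at most $\lambda_J+W$. Adding the contributions of the $J$ windows, the $J-1$ gaps and the edges joining them proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma 8 with $\max\{b,r\}$ in place of $r$, and use $L^{\gamma+1}\le n^\eta$. ∎

*Proof of Theorem 3.* Let $\mathcal G_n$ be the intersection of the high-probability events above. Fix a rain for which Lemmas 1 and 2 hold, and consider a sequence of $n$ along which $\mathcal G_n$ occurs. It suffices to prove Hausdorff convergence along every such sequence.

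For a high sample, take the largest $j$ with $\hat f\ge\lambda_j-W$. By (9), one of the cases of Lemma 7 applies. Hence every path from a high sample ends at some $\hat z$. We prove the following claim by downward induction on $j$.

> If $y_n\to x$ are high samples with $\hat f(y_n)\ge\lambda_j-W$, and their paths end at $\hat z$ for a fixed $z\in\mathcal M$, then $x\in V_z^j$.

We pass to subsequences freely. While $\hat f\le u_j$, the edges have length at most $2\rho$ by Lemma 7. By Lemma 8, the path moves at most $2L^\gamma\rho=2/L$ up to its first value above $u_j$. We may thus assume that $y_n$ lies in the shore or in a peak.

Suppose that $y_n$ is in the shore. By Lemmas 7 and 8, the path reaches height $\lambda_{j+1}-W$ after moving at most $CL^\gamma b\to0$. The induction hypothesis gives $x\in V_z^{j+1}\subset V_z^j$.

Suppose instead that $y_n$ is in peak $i_n$, so that $\xi_{i_n}\to x$. Let $\xi_{l_n}$ be the last drop of level $j$ reached from $\xi_{i_n}$ along uncut links. By Lemma 7, the path visits the corresponding peaks and arrives at summit $l_n$. If $\xi_{l_n}$ is a root, it equals $z$. Then $\xi_{i_n}$ has label $z$, and $x\in V_z^j$.

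Otherwise the path enters the shore at a sample $y_n'$ with $|y_n'-\xi_{l_n}|\le d(\xi_{l_n},A_{j+1})+o(1)$. There are two cases.

- If $l_n=l$ is constant, then $y_n'$ converges to the unique point of $A_{j+1}$ nearest to $\xi_l$. By the shore case, that point lies in $V_z^{j+1}$. Hence $\xi_l$ and $\xi_{i_n}$ have label $z$, and $x\in V_z^j$.
- If $l_n\to\infty$, then Lemma 2 gives $y_n'\to x$, and the shore case applies.

This proves the claim. With $j=1$, the claim and compactness give $\sup_{y\in\widehat V(\hat z)}d(y,V_z)\to0$.

For the other direction, fix a drop and take $y_n$ to be its summit. Then $i_n$ and $l_n$ are constant, and the argument above shows that, for large $n$, the summit is assigned to the root given by the drop's label. The summit lies in $A^\circ$ for large $n$. Drops labeled $z$ are dense in the compact set $V_z$, so $\sup_{x\in V_z}d(x,\widehat V(\hat z))\to0$.

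Finally, fix $\varepsilon>0$. The points of $V_z$ at distance at least $\varepsilon$ from $\mathcal F$ are bounded away from the other cells. For large $n$, every sample in $V_z\setminus\widehat V(\hat z)$ is therefore within $\varepsilon$ of the compact null set $\mathcal F\cup\partial A_1$. The empirical measure converges to $f\,dx$ in Prokhorov distance, in probability. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the second limit. ∎

### Cluster Recovery Proofs

*Proof of Theorem 4.* Almost surely, the distances between samples are distinct and differ from $\tau$. Under either stated condition, every sample except the highest in its component has an edge within that component. In part 1 the highest samples are roots, and in part 2 we cut their edges. This proves sufficiency.

For necessity, recall that each component is the closure of its interior. If $\operatorname{diam}E_i>\tau$, then with positive probability $\xi_1,\xi_2$ lie in $E_i$ and are more than $\tau$ apart. Both are roots, so $E_i$ is split by Theorem 1. If $d(E_i,E_l)<\tau$, then with positive probability $\xi_1\in E_i$ and $\xi_2\in E_l$ are less than $\tau$ apart. They share a label, so one cluster meets both components by Theorem 3. By Lemma 1, either error affects a positive fraction of the sample.

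In part 2, suppose that $|x-y|<|x-x'|$, with $x,x'$ in one component and $y$ in another. With positive probability, $\xi_1,\xi_2,\xi_3$ are close to $x',y,x$ respectively, and the links are $\xi_3\to\xi_2\to\xi_1$. By Lemma 7, the unique path in $G$ from summit $3$ to summit $1$ then passes through summit $2$. No choice of cuts keeps summits $1$ and $3$ together while separating summit $2$ from them. ∎

### Resampling Proofs

*Proof of Theorem 5.* Let $p=m/n$. Poissonize the removed, common and fresh samples separately. This gives processes $\mathcal P,\mathcal P'$ with fields $F,F'$, and (5) holds for both data sets. The pair is exchangeable. Given $\mathcal P$, the process $\mathcal P'$ keeps each point with probability $1-p$ and adds a Poisson process of intensity $pnf$. Thus
$$F'=(1-p)F+pg+Z,\qquad \mathbb E[Z\mid\mathcal P]=0. \tag{10}$$

The preceding proofs approximate the two outputs by the partitions of two rains, whose first drops lie in the best blocks for $F$ and $F'$ respectively. It suffices to show that, for each fixed $t$, the first $t$ drops of each level become asymptotically equal in part 1, and asymptotically independent in part 2. The pair of rains then converges in law, with fixed marginals. This convergence passes to any measurable function of each rain, by approximating bounded measurable test functions in $L^1$ with continuous ones.

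Fix $j$ and $t$. Let $x_i$ be a point of the $i$th best core at which $F=Y_i$. Recall that $g=\lambda_j$ on the cores.

*Part 1.* We may assume that $p\ge\log^{-2}n$. For smaller $p$, each data set is obtained from a common third one by replacing $\lceil n/\log^2n\rceil$ points, and the triangle inequality applies.

Let $Y_i'$ be the ranked scores for $F'$, and put
$$\Delta=\sum_{i\le t}Y_i'-\sum_{i\le t}F'(x_i)\ \ge\ 0.$$
Bernstein's inequality and a net give $\mathbb E(Y_1-\lambda_j)_+\le C\sigma\sqrt{\log n}$. The two lists of scores have the same law, so (10) yields
$$\mathbb E\Delta=p\sum_{i\le t}\mathbb E(Y_i-\lambda_j)\le Ctp\,\sigma\sqrt{\log n}=o(\sigma\sqrt p).$$

Let $Y^*$ be the largest $F'$-score among the blocks that are not in the top $t$ for $F$. If the two sets of $t$ best blocks differ, then $0\le Y^*-F'(x_i)\le\Delta$ for some $i\le t$.

Condition on everything except the fresh points in the block of $x_i$. This fixes $Y^*$. Those points contribute to $F'(x_i)$ a compound Poisson variable with variance of order $p\sigma^2$ and jumps at most $C\sigma^2$. By the Berry–Esseen theorem,
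$$\mathbb P\big(|Y^*-F'(x_i)|\le\varepsilon\sigma\sqrt p\big)\le C\varepsilon+C\sigma/\sqrt p.$$
Apply Markov's inequality to $\Delta$, and let $n\to\infty$ and then $\varepsilon\to0$. The two sets of $t$ best blocks agree w.h.p. The same is true for $1,\dots,t-1$, so the rankings agree too.

*Part 2.* The pairs of scores are i.i.d. over the $j$-blocks and independent across $j$. Given that the two lists of $t$ best blocks are disjoint, they form a uniform ordered sample of $2t$ blocks. It is therefore enough to prove disjointness w.h.p.

Suppose that a block is in both lists. By exchangeability, we need only treat the case where its $F'$-score is at least its $F$-score $Y$. Let $x$ and $x'$ be maximizers of $F$ and $F'$ on its core, with $x\in\{x_1,\dots,x_t\}$. By the proof of Lemma 6, w.h.p. $Y>u$, with $u$ as in (8).

If $|x-x'|>5\sqrt d\,b$, there are two grid cubes of side $b$, more than $2b$ apart, on whose intersections with this core $F$ and $F'$ respectively exceed $u$. By independence, the expected number of such pairs over all blocks is at most
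$$Cb^{-d}(\omega/b)^dq^2=CT^4\omega^d\to0.$$
It remains to prove, for each $x=x_i$ and $Y=Y_i$ with $i\le t$, that w.h.p. $F'<Y$ on the part $U$ of the core within $5\sqrt d\,b$ of $x$. Put $H=Y-\lambda_j$. We need three facts.

First, $H\ge c\sigma\sqrt{\log n}$ w.h.p. Indeed, for small $c$ the Berry–Esseen theorem at a single point gives $\mathbb P(Y^0>\lambda_j+c\sigma\sqrt{\log n})\ge n^{-ad/4}>q$. Hence $u\ge\lambda_j+c\sigma\sqrt{\log n}$.

Second, w.h.p. the set $E=\{y\in U:F(y)-\lambda_j\ge H/2\}$ is covered by $\nu$ balls of radius $2h$, for a constant $\nu$. Otherwise it contains $\nu$ points that are $2h$-separated. Round them to a grid of mesh $h/L$, which by (5) changes $F-g$ by $O(\sigma)$. We obtain $h$-separated grid points $y_1,\dots,y_\nu$ in a ball of radius $Cb$ with
$$\sum_l(F-g)(y_l)\ge c\nu\sigma\sqrt{\log n}.$$
There are at most $n^{1+o(1)}$ such tuples. Separation gives $\sum_lK_h^\flat(y_l-\cdot)\le Ch^{-d}$, so each sum has variance at most $C\nu\sigma^2$. Bernstein's inequality bounds each probability by $n^{-c\nu}$, with $c$ independent of $\nu$. A union bound applies once $\nu$ is large.

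Third, we bound $Z$ conditionally on $\mathcal P$. W.h.p., every grid cube of side $h$ meeting $\Omega$ contains at most $C\sigma^{-2}$ points of $\mathcal P$. The conditional variance of $h^{|\alpha|}\partial^\alpha Z$ near the cores is then at most $C_\alpha p\sigma^2$. By Sobolev's inequality on each of the $\nu$ balls, which are determined by $\mathcal P$,
$$\sup_E|Z|=O_P(\sigma\sqrt p).$$
Also, $h|\nabla Z|\le2L\sigma$ by (5), and $U$ has a net of mesh $h/L$ with $CL^{2d}$ points. Bernstein's inequality and $\log L=o(\log n)$ give
$$\sup_U|Z|=O_P(\sigma\sqrt{\log L})=o_P(H).$$

Now use (10). On $U\setminus E$, we have $F'\le\lambda_j+H/2+o_P(H)$, which is less than $Y$ w.h.p. On $E$, we have $F'\le Y-pH+O_P(\sigma\sqrt p)$. This is also less than $Y$ w.h.p., because $pH/(\sigma\sqrt p)\ge c\sqrt{p\log n}\to\infty$. ∎
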